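\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\out}{\mathit{out}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{Substitutable Weak Preferences Have No Finite Basis\\ under Sequential Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A complicated substitutable preference is usually specified by letting simpler ones choose in sequence. For strict preferences, three fixed lists suffice as building blocks. We show that for weak preferences no finite collection does. For every $s\ge3$ we construct a substitutable preference, with largest indifference class of size $s$, that cannot be composed from smaller ties: every acyclic, monotonically wired network of substitutable agents that always selects a most preferred set contains an agent with a tie among at least $s$ sets. The number of agents and auxiliary alternatives is unrestricted, and $s$ can be exponential in the number $u$ of alternatives. If cycles are allowed, the exponential examples require a strongly connected component whose agents with ties have $\Omega(u)$ alternatives in total. This bound is attained by agents whose choice correspondences are substitutable but not induced by preferences.
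\end{abstract}

\maketitle

\section{Introduction}

Substitutability is the standard condition for the existence of stable matchings, so a clearinghouse needs a way of collecting preferences that are known to be substitutable. One way is to ask for a list of acceptable sets and to test it. Hatfield, Immorlica, and Kominers~\cite{HIK} gave a polynomial-time test for strict lists, which was sped up by Croitoru and Mehlhorn~\cite{CM}. Aziz, Brill, and Harrenstein~\cite{ABH} gave one for lists with ties, using the definition of Sotomayor~\cite{Sot}. Their running time involves a parameter $s$, the size of the largest indifference class. Lists are impractical for large institutions, however. A substitutable list from which a set of $q$ alternatives is ever chosen has at least $2^q$ entries.

Market designers therefore compose preferences from parts. An institution is split into divisions that choose one after the other, and what is offered to a division depends on what its predecessors rejected. Slot-specific priorities~\cite{KS} and transfers of unused capacity~\cite{Wes} follow this pattern. If the parts are substitutable and the dependence is monotone, the whole is substitutable, so only the parts need to be tested. For strict preferences nothing is lost in this way: three fixed lists generate all of them (see Section~\ref{sec:prelim}).

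We ask whether such a constructive description survives the introduction of indifferences. We demand little of the composition. It need not reproduce the ties of the given preference and only has to end with \emph{some} most preferred set. It may use any number of divisions, auxiliary alternatives, and arbitrary monotone wiring.

The answer is negative, and the obstruction is the parameter $s$ of~\cite{ABH}. For every $s\ge3$, some substitutable preference with parameter $s$ cannot be composed sequentially from parts with a smaller parameter (Theorem~\ref{thm:main}). There are such preferences on $u$ alternatives with $s=2^{u/4-O(\log u)}$. No finite collection of building blocks is therefore complete for sequential composition, even if all preferences whose ties can be broken substitutably are added to it. The latter include the path-independent correspondences of Bando, Imamura, and Kawase~\cite{BIK}. We also prove a lower bound for networks with cycles (Corollary~\ref{cor:cyclic}) and show that cycles add expressive power (Theorem~\ref{thm:cycles}). Whether a finite basis exists when cycles are allowed is not settled here.

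The closest earlier work concerns strict or quasilinear preferences. Aizerman and Malishevski~\cite{AM} built all path-independent choice functions from linear orders. Hatfield and Milgrom~\cite{HM} asked whether all gross substitutes valuations can be built from assignment valuations. Ostrovsky and Paes Leme~\cite{OP} showed that they cannot, and Husi\'c et al.~\cite{HLSV} showed that weighted matroids do not suffice either. Those obstructions do not apply here, since the ties of a gross substitutes valuation can be broken by a small additive perturbation. Our theorem is similar in spirit to the irreducibility of simple groups under cascade composition~\cite{KR} and to the non-existence of a universal nonlocal box~\cite{DGHMP}. Its proof borrows the skew-symmetric implication graphs of Aspvall, Plass, and Tarjan~\cite{APT}.

\section{Preliminaries}\label{sec:prelim}

Let $U$ be a finite set of alternatives and $u=|U|$. A \emph{choice correspondence} $C$ assigns to each \emph{menu} $A\subseteq U$ a non-empty family $C(A)$ of subsets of $A$. Its \emph{width} is $\max_A|C(A)|$. A \emph{preference} $R$ is a weak order on $2^U$ with strict part $P$. It induces the correspondence in which $C(A)$ consists of the best subsets of $A$. We write $s(R)$ for the size of the largest indifference class of sets that are at least as good as $\emptyset$. The width of the induced correspondence is at most $s(R)$.

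It is convenient to work with the family $\Rej(A)=\{A\setminus X: X\in C(A)\}$ of rejected sets.

\begin{definition}
A choice correspondence, or a preference inducing it, is \emph{substitutable} if for all $B\subseteq A\subseteq U$,
\begin{enumerate}[leftmargin=3em]
\item[(S1)] every member of $\Rej(A)$ contains a member of $\Rej(B)$, and
\item[(S2)] every member of $\Rej(B)$ is contained in a member of $\Rej(A)$.
\end{enumerate}
\end{definition}

These are the conditions of~\cite{Sot,ABH}, because for $X\subseteq A$ and $Y\subseteq B$ the inclusions $X\cap B\subseteq Y$ and $B\setminus Y\subseteq A\setminus X$ are equivalent. We call $C$ \emph{breakable} if there is a substitutable $C'$ of width one with $C'(A)\subseteq C(A)$ for all $A$.

Tuples of sets are ordered by componentwise inclusion.

\begin{definition}
A \emph{network} on $U$ consists of finitely many \emph{agents} $v$, each with a substitutable choice correspondence on its own finite set $U_v$, and of monotone maps
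\[
m_v(A,F)\subseteq U_v\qquad\text{and}\qquad\out(A,F)\subseteq A,
\]
defined for all $A\subseteq U$ and all tuples $F=(F_v)_v$ with $F_v\subseteq U_v$. An \emph{outcome} at $A$ is a tuple $F$ such that
\begin{equation}\label{eq:outcome}
F_v\in\Rej_v(m_v(A,F))\quad\text{for every agent }v.
\end{equation}
The network is \emph{correct} at $A$ for a preference $R$ if $A\setminus\out(A,F)$ is a best subset of $A$ for every outcome $F$ at $A$. It \emph{implements} $R$ if it is correct at every menu.
\end{definition}

Thus $m_v$ is the menu offered to $v$, $F_v$ is what $v$ rejects, and $\out$ is what the institution rejects. Correctness refers to all outcomes because each agent may settle its ties as it likes. The \emph{dependency graph} has an arc from $w$ to $v$ if $m_v$ depends on $F_w$. A network is a \emph{cascade} if this graph has no directed cycle and no loop. By sequential composition we mean implementation by a cascade.

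\begin{example}
A hospital has $q$ seats and cares only about filling as many as possible. It has an indifference class of size $\binom uq$. Give each seat a strict ranking of the applicants, offer $A$ to the first seat, and offer to each further seat what the previous one rejected. With $\out(A,F)=A\cap F_q$, this cascade of agents of width one implements the hospital's preference.
\end{example}

The rejected set of a strict substitutable preference is a monotone function of the menu. It can thus be computed from constants by disjunction, conjunction, and copying. Each operation is performed by a strict substitutable list on three alternatives, where $z$ and $z'$ are always offered:
\begin{itemize}
\item with one seat and the ranking $p,p',z$, the alternative $z$ is rejected if and only if $p$ or $p'$ is offered;
\item with two seats and the same ranking, $z$ is rejected if and only if both are offered;
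\item with the list $\{p\}\,P\,\{z,z'\}\,P\,\{z\}\,P\,\{z'\}\,P\,\emptyset$, each of $z$ and $z'$ is rejected if and only if $p$ is offered.
\end{itemize}
So these three lists generate all strict substitutable preferences, even if each offer may depend on only one alternative or one earlier rejection. The view of matching agents as gates is due to Mayr and Subramanian~\cite{MS}.

\section{Two families of substitutable preferences}

Our examples have two kinds of alternatives. Those in a set $T$ are always accepted, and they determine which alternatives in a set $D$ are rejected. The next lemma turns such a description into a preference.

\begin{lemma}\label{lem:construct}
Let $T$ and $D$ be disjoint, non-empty, and finite. For each $S\subseteq T$ let $\cF_S$ be a non-empty family of subsets of $D$, with $\cF_\emptyset=\{\emptyset\}$. Say that $M\subseteq D$ is \emph{$S$-covered} if it is contained in a member of $\cF_S$. Assume that for all $S\subseteq S'\subseteq T$,
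\begin{enumerate}[label=(\roman*)]
\item every member of $\cF_{S'}$ contains a member of $\cF_S$,
\item every member of $\cF_S$ is contained in a member of $\cF_{S'}$, and
\item if $M$ is $S$-covered and $F\in\cF_S$, then $M\subseteq F'\subseteq M\cup F$ for some $F'\in\cF_S$.
\end{enumerate}
Then there is a substitutable preference $R$ on $T\cup D$ with $s(R)=\max_S|\cF_S|$ and $\Rej(S\cup D)=\cF_S$ for all $S\subseteq T$.
\end{lemma}

\begin{proof}
Write $[S,M]=S\cup(D\setminus M)$. Go through the sets $S$ in order of decreasing size. For each $S$, first list the sets $[S,F]$ with $F\in\cF_S$ as one indifference class. Then list the sets $[S,M]$ for which $M$ is not $S$-covered, strictly and in order of decreasing size. The list ends with $\emptyset$, and all unlisted sets are ranked below it. This defines $R$, and
\begin{equation}\label{eq:choice}
C([S,M])=\begin{cases}
\{[S,F]: M\subseteq F\in\cF_S\}&\text{if $M$ is $S$-covered,}\\
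\{[S,M]\}&\text{otherwise.}
\end{cases}
\end{equation}
Only substitutability remains to be shown. Let $B=[S,M]\subseteq A=[S',M']$, so that $S\subseteq S'$ and $M'\subseteq M$. If $M$ is not $S$-covered, then nothing is rejected from $B$ and both conditions hold. Otherwise, $M'$ is $S'$-covered by (ii).

For (S2), let $M\subseteq F\in\cF_S$. By (ii), $F\subseteq F'$ for some $F'\in\cF_{S'}$. Then $F\setminus M\subseteq F'\setminus M'\in\Rej(A)$.

For (S1), let $M'\subseteq F'\in\cF_{S'}$. By (i) and (iii), there is an $F\in\cF_S$ with $M\subseteq F\subseteq M\cup F'$. Then $F\setminus M$ belongs to $\Rej(B)$ and is contained in $F'\setminus M'$.
\end{proof}

The feature that we need is the following.

\begin{definition}
Let $G$ be a finite simple graph. A preference \emph{carries} $G$ if there are menus $A_p$ for the vertices $p$, menus $A_{pq}=A_{qp}\supseteq A_p\cup A_q$ for the edges $pq$, and sets $F_{p\to q}$ for the ordered pairs of adjacent vertices, such that
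\begin{enumerate}[leftmargin=3em]
\item[(G1)] for each $p$, the sets $F_{p\to q}$ are distinct, and
\item[(G2)] if $F\in\Rej(A_p)$ and $F'\in\Rej(A_q)$ are contained in a common member of $\Rej(A_{pq})$, then $F=F_{p\to q}$ or $F'=F_{q\to p}$.
\end{enumerate}
\end{definition}

Informally, settling the tie at $A_p$ points to at most one neighbor of $p$. The decisions at two adjacent vertices can be reconciled only if one of them points to the other.

\begin{example}\label{ex:Q}
For $s\ge3$ let $T=\{a_1,a_2,b_1,\dots,b_s\}$ and $D=\{x_1,\dots,x_s,y_1,y_2\}$. Put $\cF_\emptyset=\{\emptyset\}$,
\begin{align*}
\cF_{\{a_i\}}&=\{\{x_1\},\dots,\{x_s\}\},\\
\cF_{\{b_j\}}&=\{\{y_1\},\{y_2\}\},\\
\cF_{\{a_i,b_j\}}&=\{\{x_j,y_i,z\}: z\in D\setminus\{x_j,y_i\}\},
\end{align*}
and $\cF_S=\{D\}$ for all other $S$. Conditions (i) and (ii) are immediate. Each family with several members has the form $\{K\cup\{z\}:z\in Z\}$. So (iii) holds with $F'=F$ if $M\subseteq K$, and with $F'=M\cup K$ otherwise.

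Let $Q_s$ be the resulting preference. Then $s(Q_s)=s$. Moreover, $Q_s$ carries the complete bipartite graph $K_{2,s}$ on $T$. The menus are $\{a_i\}\cup D$, $\{b_j\}\cup D$, and $\{a_i,b_j\}\cup D$, with $F_{a_i\to b_j}=\{x_j\}$ and $F_{b_j\to a_i}=\{y_i\}$.
\end{example}

\begin{example}\label{ex:R}
For $k\ge3$ let $T_a$, $T_b$, $D_a$, and $D_b$ be disjoint copies of $\{1,\dots,2k\}$. We write subsets of $T=T_a\cup T_b$ and of $D=D_a\cup D_b$ as pairs of subsets of $\{1,\dots,2k\}$. Put
\[
\cF_{(I,J)}=\begin{cases}
\{\emptyset\}&\text{if }|I|,|J|<k,\\
\{(X,\emptyset):|X|=k\}&\text{if }|I|=k>|J|,\\
\{(\emptyset,Y):|Y|=k\}&\text{if }|J|=k>|I|,\\
\{(X,I):X\supseteq J\}\cup\{(J,Y):Y\supseteq I\}&\text{if }|I|=|J|=k,\\
\{D\}&\text{otherwise.}
\end{cases}
\]
Again (i) and (ii) are immediate. For (iii), extend $M$ to size $k$ by elements of $F$ in the second and third cases, and take $F'=M\cup(J,I)$ in the fourth.

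Let $R_k$ be the resulting preference and $n=\binom{2k}k$. It has $u=8k$ alternatives. The fourth family has $2^{k+1}-1\le n$ members, so
\[
s(R_k)=n\ge\frac{2^{u/4}}{u/4+1}.
\]
The preference $R_k$ carries $K_{n,n}$, whose two sides consist of the $k$-subsets $I$ of $T_a$ and $J$ of $T_b$. The menus are $(I,\emptyset)\cup D$, $(\emptyset,J)\cup D$, and $(I,J)\cup D$, with $F_{I\to J}=(J,\emptyset)$ and $F_{J\to I}=(\emptyset,I)$.
\end{example}

\section{Composing preferences sequentially}

Suppose that the agents of a network are partitioned into \emph{blocks} $V_1,\dots,V_m$ such that the menus of the agents in $V_r$ do not depend on later blocks. An \emph{input} $\xi$ of $V_r$ consists of a menu $A$ and rejected sets for the agents of all earlier blocks. A \emph{response} to $\xi$ is a tuple $(F_v)_{v\in V_r}$ with which \eqref{eq:outcome} holds for all $v\in V_r$.

\begin{lemma}\label{lem:block}
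Every input has a response. If $\xi\le\xi'$, then every response to $\xi$ lies below a response to $\xi'$, and every response to $\xi'$ lies above a response to $\xi$.
\end{lemma}

\begin{proof}
Let $F^0$ be a response to $\xi$. By (S2) and the monotonicity of the maps $m_v$, we can successively choose $F^{i+1}\ge F^i$ with $F^{i+1}_v\in\Rej_v(m_v(\xi',F^i))$ for all $v$ in the block. By finiteness $F^{i+1}=F^i$ for some $i$, and this is a response to $\xi'$. Starting from the tuple of empty sets instead proves existence. The last claim follows in the same way, using (S1) and a decreasing sequence.
\end{proof}

We next need some terminology for graphs. Let $H$ be a finite graph with a homomorphism $x\mapsto\bar x$ to a simple graph $G$. An \emph{arc} of $H$ is an ordered pair of adjacent vertices. The arc $(x,y)$ \emph{enters $y$ from direction $\bar x$}, and its \emph{reverse} is $(y,x)$. An arc $(y,z)$ is a \emph{successor} of $(x,y)$ if $\bar z\ne\bar x$. This makes every set of arcs the vertex set of a directed graph. A \emph{terminal component} of such a set is a strongly connected component that contains all successors of its members within the set.

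A non-empty set $\Gamma$ of arcs is \emph{full} if it is closed under reversal and, for every endpoint $x$ of an arc in $\Gamma$ and every neighbor $q$ of $\bar x$, contains an arc $(x,y)$ with $\bar y=q$. It is a \emph{knot} if it is full and strongly connected.

\begin{lemma}\label{lem:knot}
Let $\cK$ be a terminal component of a full set $\Gamma$. If two arcs of $\cK$ enter the same vertex from different directions, then $\cK$ is a knot.
\end{lemma}

\begin{proof}
Let $(x,y)$ and $(x',y)$ be the two arcs. Then $(y,x)\in\Gamma$ is a successor of $(x',y)$ and hence lies in $\cK$. Reversal inverts the successor relation, so the reverses of the arcs in $\cK$ also form a strongly connected component of $\Gamma$. That component shares $(y,x)$ with $\cK$ and therefore equals $\cK$.

Thus $\cK$ is closed under reversal, and each of its endpoints $z$ is entered by an arc of $\cK$. The reverse of this arc leaves $z$ in one direction. For every other direction, $\Gamma$ contains an arc leaving $z$, which is a successor and so belongs to $\cK$.
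\end{proof}

The main step is that a block with few responses cannot destroy a knot, whereas a correct network must do so.

\begin{lemma}\label{lem:main}
Let $G$ be a connected graph of minimum degree at least two that has a vertex of degree $d\ge3$, and let $R$ carry $G$. Suppose that a network with blocks $V_1,\dots,V_m$ is correct for $R$ at all the menus $A_p$ and $A_{pq}$. Then some block has at least $d$ responses to some input.
\end{lemma}

\begin{proof}
Assume that every input of every block has fewer than $d$ responses. An \emph{$r$-outcome} at $A$ is a tuple of rejected sets for the agents in $V_1\cup\dots\cup V_r$ that satisfies \eqref{eq:outcome} for these agents.

Let $H_r$ be the graph whose vertices are the pairs $(p,\sigma)$, where $p$ is a vertex of $G$ and $\sigma$ is an $r$-outcome at $A_p$. Two vertices $(p,\sigma)$ and $(q,\tau)$ are adjacent if $pq$ is an edge of $G$ and some $r$-outcome at $A_{pq}$ lies above both $\sigma$ and $\tau$. Then $H_0=G$, and forgetting the block $V_r$ is a homomorphism from $H_r$ to $H_{r-1}$. It has the following property.
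\begin{enumerate}[leftmargin=3em]
\item[($*$)] If $x$ and $y$ are adjacent in $H_{r-1}$, then every preimage of $x$ is adjacent to a preimage of $y$.
\end{enumerate}
To see this, let $\rho$ be an $(r-1)$-outcome witnessing the adjacency. By Lemma~\ref{lem:block}, any given response at $x$ lies below a response at $\rho$, which in turn lies above a response at $y$.

We show by induction that every $H_r$ contains a knot.

For $r=0$, the set of all arcs of $G$ is full. Let $\cK$ be a terminal component of it, and let $W$ be the set of vertices entered by $\cK$. Suppose that no vertex is entered twice, so that $|\cK|=|W|$. Each $p\in W$ is left by at least $\deg(p)-1\ge1$ arcs of $\cK$. Hence all vertices of $W$ have degree two and all arcs of $\cK$ start in $W$. Both neighbors of any vertex of $W$ then lie in $W$. By connectedness $G$ is a cycle, contrary to $d\ge3$. So some vertex is entered twice, and Lemma~\ref{lem:knot} applies.

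Now let $\cK'$ be a knot in $H_{r-1}$, and let $\Gamma$ be the set of arcs of $H_r$ whose images lie in $\cK'$. Every vertex has a preimage, so $\Gamma$ is full by ($*$). Let $\cK$ be a terminal component of $\Gamma$ and fix an arc $e\in\cK$.

Since $G$ is connected and $\cK'$ is full, some vertex $y$ of $H_{r-1}$ is entered by arcs $e_1,\dots,e_d$ of $\cK'$ from $d$ different directions. Each $e_i$ can be reached from the image of $e$ by a sequence of successors in $\cK'$. By ($*$), this sequence lifts to a sequence of successors in $\Gamma$ that starts at $e$, and the lift stays in $\cK$. Thus arcs of $\cK$ enter preimages of $y$ from $d$ different directions. As $y$ has fewer than $d$ preimages, two of these arcs enter the same one. By Lemma~\ref{lem:knot}, $\cK$ is a knot. This completes the induction.

Finally, let $\cK$ be a knot in $H_m$. Say that $(p,\sigma)$ \emph{points to} $q$ if $\out(A_p,\sigma)=F_{p\to q}$. By (G1), a vertex points in at most one direction. Call an arc $(x,y)$ \emph{good} if $y$ points to $\bar x$. The network is correct and $\out$ is monotone, so (G2) shows that of every arc and its reverse at least one is good.

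Let $(x,y)$ be good and let $(y,z)$ be a successor. Then $y$ does not point to $\bar z$, so $(z,y)$ is not good, and hence $(y,z)$ is good. Since $\cK$ contains a good arc and is strongly connected, all its arcs are good. But $\cK$ enters each of its endpoints from at least two directions, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $R$ be one of the substitutable preferences $Q_s$ with $s\ge3$ or $R_k$ with $k\ge3$. Every cascade that implements $R$ has an agent of width at least $s(R)$. In particular, if all agents have preferences, then one of them has an indifference class of size at least $s(R)$.
\end{theorem}

\begin{proof}
Take the agents as singleton blocks, in a topological order of the dependency graph. The number of responses of such a block is at most the width of its agent. By Examples~\ref{ex:Q} and~\ref{ex:R}, Lemma~\ref{lem:main} applies with $d=s(R)$.
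\end{proof}

The bound is exact, because a single agent with preference $R$ implements $R$.

\begin{corollary}\label{cor:basis}
For every finite collection $\mathcal B$ of substitutable choice correspondences, some substitutable preference is not implemented by any cascade in which each agent is breakable or a copy of a member of $\mathcal B$.
\end{corollary}

\begin{proof}
Replacing a breakable agent by one of its substitutable refinements of width one creates no new outcomes. Now apply Theorem~\ref{thm:main} to $Q_s$, where $s\ge3$ exceeds all widths in $\mathcal B$.
\end{proof}

The failure is not confined to a few of the menus in the construction.

\begin{corollary}
Let $k\ge3$, $n=\binom{2k}k$, and $w\ge2$, and let $I$ and $J$ range over the sets of size $k$. Suppose that a cascade of agents of width at most $w$ is correct for $R_k$ at all menus $(I,\emptyset)\cup D$ and $(\emptyset,J)\cup D$. Then it is correct at no more than a fraction $2w/n$ of the menus $(I,J)\cup D$.
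\end{corollary}

\begin{proof}
Consider the edges of $K_{n,n}$ at whose menus the cascade is correct. By Lemma~\ref{lem:main}, they contain no subgraph of minimum degree greater than $w$. Deleting vertices of degree at most $w$ one at a time shows that there are at most $2nw$ such edges.
\end{proof}

\section{Networks with cycles}

Lemma~\ref{lem:main} also limits networks with an arbitrary dependency graph. Call an agent \emph{tied} if its width exceeds one.

\begin{corollary}\label{cor:cyclic}
In every network that implements $R_k$, where $k\ge3$, the dependency graph has a strongly connected component whose tied agents $v$ satisfy
\[
\sum_v|U_v|\ \ge\ \log_2\binom{2k}k\ =\ \frac u4-O(\log u).
\]
\end{corollary}

\begin{proof}
Fix $A$ and the rejected sets of the tied agents. For the other agents, \eqref{eq:outcome} is a monotone system of equations. Its least solution is obtained by iteration from the empty sets, so it is monotone in the fixed data. Its coordinate for an agent $v$ depends only on $A$ and on those tied agents from which $v$ can be reached.

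Substituting this solution yields a network of the tied agents alone. Its outcomes extend to outcomes of the original network, so it implements $R_k$. As blocks, take the tied agents of each original strongly connected component, in a topological order. A block $V$ has at most $\prod_{v\in V}2^{|U_v|}$ responses, and the claim follows from Lemma~\ref{lem:main}.
\end{proof}

We now show that this bound is optimal up to a constant factor. In particular, Theorem~\ref{thm:main} does not extend to all networks.

The construction uses a single kind of agent, which has two \emph{sides}, $a$ and $b$. Each side has four \emph{messages} and four \emph{guesses}, both indexed by $\{0,1\}^2$. These are the agent's sixteen alternatives. For a set $S$ of messages, let $\cG_S$ consist of all sets of guesses that satisfy the following two rules.
\begin{itemize}
\item A side with no message in $S$ has no guess, a side with one message has exactly one guess, and a side with several messages has all four guesses.
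\item If each side has exactly one message, then at least one side is \emph{right}, meaning that its guess has the same index as the message of the other side.
\end{itemize}
For a menu $A$ whose set of messages is $S$, let $\Rej(A)=\{F\cap A:F\in\cG_S\}$.

\begin{lemma}
This choice correspondence is substitutable and has width seven.
\end{lemma}

\begin{proof}
The largest families $\cG_S$ have $4+4-1=7$ members. For substitutability it suffices to verify conditions (i) and (ii) of Lemma~\ref{lem:construct} for the families $\cG_S$, and we may assume that $S'$ exceeds $S$ by one message. Leave the guesses of the unaffected side unchanged. Give the affected side no guess, one guess, or all four guesses, as the first rule requires. If the second rule applies, choose the right guess. The guesses of the affected side then grow when the message is added and shrink when it is removed.
\end{proof}

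\begin{theorem}\label{thm:cycles}
For $k\ge3$, the preference $R_k$ is implemented by a network with cycles that consists of $4k$ copies of this agent.
\end{theorem}

\begin{proof}
Let the menu be $A=(I,J)\cup(D\setminus M)$. Number the agents $1,\dots,4k$, and offer all guesses to all of them. We call the two bits of a message or guess its \emph{data bit} and its \emph{check bit}.

If $|I|=k$, side $a$ goes through the agents in increasing order and offers one message to each. At agent $r\le2k$ the data bit indicates whether $r\in I$, and at the other agents it is $0$. The check bit is $0$ at agent $1$. At agent $r+1$ it equals the check bit of the guess of side $a$ rejected by agent $r$.

If $|J|=k$, side $b$ goes through the agents in decreasing order. At agent $2k+r$ with $r\ge1$ the data bit indicates whether $r\in J$, and at the other agents it is $0$. The check bit is $0$ at agent $4k$. At agent $r<4k$ it is the \emph{negation} of the check bit of the guess of side $b$ rejected by agent $r+1$.

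To make the wiring monotone, offer a message whenever these rules produce it from some $k$-subset of $I$ or $J$, respectively, and, where needed, some rejected guess. By induction along the agents, if $|I|=k$, then in every outcome side $a$ has exactly one message and one guess at each agent. The same holds for side $b$ if $|J|=k$.

The data bits of the guesses of side $a$ at agents $2k+1,\dots,4k$ spell a set $J^*$. Those of side $b$ at agents $1,\dots,2k$ spell a set $I^*$. A spelled set whose size is not $k$ is replaced by $\{1,\dots,k\}$. We claim that
\begin{equation}\label{eq:one}
|I|=|J|=k\quad\text{implies}\quad J^*=J\ \text{ or }\ I^*=I.
\end{equation}
Let $\alpha$ be the check bit of the message of side $a$ at agent $r+1$, and $\beta$ that of side $b$ at agent $r$. If $a$ is right at $r$, then $\alpha=\beta$. If $b$ is right at $r+1$, then $\beta=1-\alpha$. These cannot both hold, so if $a$ is right at $r$, it is right at $r+1$. If $a$ is right at agent $2k+1$, we therefore have $J^*=J$. Otherwise $a$ is wrong at agents $1,\dots,2k$, so that $b$ is right there and $I^*=I$. This proves \eqref{eq:one}.

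Let $\out$ consist of the elements of $A$ that belong to one of the following sets:
\begin{enumerate}[label=(\alph*)]
\item $D$, if $|I|>k$ or $|J|>k$;
\item $(J',I')\subseteq D$, for all $k$-subsets $I'\subseteq I$ and $J'\subseteq J$ such that $M$ is $(I',J')$-covered;
\item the first $k-|M|$ elements of $(J^*,\emptyset)\setminus M$, for every set $J^*$ spelled by rejected guesses, if $M\subseteq D_a$ and $|M|\le k$;
\item the first $k-|M|$ elements of $(\emptyset,I^*)\setminus M$, for every set $I^*$ spelled by rejected guesses, if $M\subseteq D_b$ and $|M|\le k$.
\end{enumerate}
This map is monotone. For (c) and (d), note that removing an element from $M$ adds at most one candidate and lengthens the initial segment by one.

It remains to compare an outcome with \eqref{eq:choice}. If $|I|>k$ or $|J|>k$, then all of $D\setminus M$ is rejected, as required. Let $|I|,|J|\le k$. If $M$ is not $(I,J)$-covered, or if $|I|,|J|<k$, then nothing is rejected, again as required. In the remaining cases we need $M\cup\out\in\cF_{(I,J)}$.

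If $|I|=k>|J|$, then (c) completes $M$ to a $k$-subset of $D_a$. The case $|J|=k>|I|$ is symmetric. Let $|I|=|J|=k$. If $M=\emptyset$, then $\out=(J\cup J^*,I\cup I^*)$, which lies in $\cF_{(I,J)}$ by \eqref{eq:one}. If $\emptyset\ne M\subseteq D_a$, then $M\cup\out=(X,I)$ for some $X\supseteq J$, and the case $\emptyset\ne M\subseteq D_b$ is symmetric. If $M$ meets both $D_a$ and $D_b$, then $M\cup\out=M\cup(J,I)$, which lies in $\cF_{(I,J)}$ because $M$ is $(I,J)$-covered.
\end{proof}

\section{Conclusion}

Indifferences leave substitutability easy to test~\cite{ABH}, but they change how substitutable preferences can be built. Three lists generate all strict substitutable preferences by sequential composition. For weak preferences, every increase in the permitted size of indifference classes beyond two makes new preferences implementable. A language that runs standard modules in sequence thus cannot cover all substitutable weak preferences unless it admits modules with exponentially large ties.

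The main open question is whether finitely many building blocks suffice when cycles are allowed. The agent used in Theorem~\ref{thm:cycles} is not induced by a preference: the sets it may choose from a menu need not all be among those it may choose from a larger menu, even when one of them is, which contradicts Lemma~1 of~\cite{ABH}. It therefore remains possible that the preferences $R_k$ need large ties in every network whose agents submit preference lists.

\end{document}
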